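# Structural Learning of Chain Graphs from the Node Marginals of a Separation Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A separation tree splits the structural learning of a Bayesian network into small problems on its nodes. For chain graphs the split is incomplete: spurious edges survive, and the known method for removing them is exponential in the vertex degree. We ask whether the node marginals, used as numbers and not only through independence tests, are enough to finish the job efficiently. We show that adjacency reduces to a subset sum problem whose terms and constraints each belong to a single node. With $p$ variables, nodes of size $m$ and a faithfulness margin $\lambda$, the pattern of a Gaussian chain graph with well conditioned node marginals can be recovered in time $2^{O(m\log m)}\mathrm{poly}(p,1/\lambda)$, whatever the degrees. For binary variables and an inverse polynomial margin, the time is $p^{O(2^m)}$. This exponent is optimal up to a constant factor under the randomized exponential time hypothesis.

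**Keywords:** chain graph; computational complexity; separation tree; structural learning; subset sum

## 1. Introduction

Chain graphs with the Lauritzen–Wermuth–Frydenberg Markov property describe directed and symmetric relations in one model (Frydenberg, 1990; Lauritzen, 1996). Structural learning aims to recover the Markov equivalence class of such a graph from its distribution.

Studený (1997) gave a recovery algorithm based on independence tests. Later methods use greedy search (Peña et al., 2014), answer set programming (Sonntag et al., 2015), Markov blankets or PC-type searches (Javidian et al., 2020a,b), and integer programming (Kook and Mogensen, 2026). None comes with a polynomial time guarantee for graphs of unbounded degree.

The work closest to ours is the decomposition method of Ma, Xie and Geng (2008). For a directed acyclic graph (DAG), Xie et al. (2006) had shown that tests inside the nodes of a separation tree determine the skeleton. Ma et al. found that this fails for chain graphs. Their algorithm therefore ends with a nonlocal search, at a cost of $2^d$ tests per doubtful edge, where $d$ is the maximum degree of the provisional skeleton. Even if every node has three vertices, $d$ can be $p-1$.

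The node marginals nevertheless determine the joint distribution. This suggests a question that appears not to have been studied: *can a chain graph be read off its node marginals at a cost governed by the node size, as a DAG can?* We answer it in three parts.

(a) We give a criterion for adjacency in which every quantity is computed inside one node (Theorem 4). It is stable under estimation error.

(b) We turn the criterion into an algorithm that recovers the pattern in polynomial time for every fixed node size (Theorems 7 and 9). For Gaussian distributions, the degree of the polynomial does not depend on the node size.

(c) Under standard complexity assumptions, the polynomial dependence on $1/\lambda$ cannot be made polylogarithmic (Theorem 10). For binary variables, the optimal degree of the polynomial is $\Theta(2^m)$ (Theorems 9 and 11).

Several ingredients have precedents. Dynamic programming over tree decompositions is used in score-based DAG learning by Ordyniak and Szeider (2013) and Ganian and Korchemna (2021). Those methods rely on a score that is a sum over vertices and their parent sets, whereas a chain component may spread over the whole tree. Conditional mutual information is used to control junction tree approximations by Kjærulff (1994) and Narasimhan and Bilmes (2004). Amin and Wilson (2024) reduced subset sum to the search for a Gaussian separating set, with no restriction to faithful distributions or small nodes; Theorem 10 adapts their idea. For Markov networks of bounded treewidth, polynomially many tests suffice (Korhonen et al., 2024). Section 4.3 explains why test outcomes alone cannot give such a result for chain graphs.

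Section 2 fixes notation. Section 3 presents the criterion and the algorithms, and Section 4 analyzes their complexity. Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Definitions and Preliminaries

### 2.1 Graphical Model Terminology

A *chain graph* $\mathcal G$ on a set $V$ of $p\ge2$ vertices has lines $u-v$ and arrows $u\to v$, and no directed cycle. Here a path or cycle is *descending* if all its arrows point forward, and a descending cycle is *directed* if it contains an arrow. The *chain components* are the connected components of the graph of lines. For a component $\tau$, $\mathrm{pa}(\tau)$ is the set of vertices with an arrow into $\tau$. The set $\mathrm{An}(A)$ consists of $A$ and all vertices with a descending path to $A$. We call $A$ *ancestral* if $\mathrm{An}(A)=A$.

A *complex* is an induced path $u\to w_1-\cdots-w_j\leftarrow v$ with $j\ge1$. Its *parents* are $u$ and $v$, and its two arrows are *complex arrows*. The *skeleton* is obtained by turning all arrows into lines, and the *pattern* by doing so for all but the complex arrows. Chain graphs are Markov equivalent exactly when their patterns agree (Frydenberg, 1990).

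The *moral graph* $\mathcal G^m$ is the skeleton with every set $\mathrm{pa}(\tau)$ made complete. For disjoint $A,B,S$, the set $S$ *c-separates* $A$ and $B$ if it separates them in the moral graph of the subgraph induced by $\mathrm{An}(A\cup B\cup S)$. This agrees with the definition by routes (Studený and Bouckaert, 1998).

A distribution $P$ is *Markovian* for $\mathcal G$ if every c-separation gives a conditional independence, and *faithful* if the converse also holds. It suffices to verify faithfulness for singletons $A$ and $B$, since a semi-graphoid is determined by these statements (Studený, 2005, Lemma 2.2).

### 2.2 Separation Trees

Consider a tree whose *nodes* are subsets of $V$. An edge between nodes $C$ and $C'$ carries the *separator* $S=C\cap C'$. Let $V_1$ and $V_2$ be the unions of the nodes on the two sides of that edge.

**Definition 1** (Ma et al., 2008). The tree $\mathcal T$ is a *separation tree* for $\mathcal G$ if its nodes cover $V$ and, at every edge, $V_1\setminus S$ and $V_2\setminus S$ are disjoint and c-separated by $S$.

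These three sets exhaust $V$, so the condition is ordinary separation in $\mathcal G^m$. Hence separation trees are exactly the tree decompositions of $\mathcal G^m$. In particular, the nodes containing a given vertex form a subtree, and every complete set of $\mathcal G^m$ lies in a node.

We first absorb each node that is contained in a neighbor, and then replace each node of degree above three by a path of copies. The result is a separation tree of maximum degree at most three with $H\le2p$ nodes. Let $m$ be its largest node size. Let $\ell\le H$ be the largest number of nodes that contain the same two vertices. We assume $m\ge2$.

**Example 1.** Let $V=\{u,v,w_1,\dots,w_n\}$ and $N\subseteq\{1,\dots,n\}$. The graph $\mathcal G_N$ has $u-w_i-v$ for $i\in N$ and $u\to w_i\leftarrow v$ for $i\notin N$. The graph $\mathcal G_+$ is $\mathcal G_\emptyset$ with the line $u-v$ added. A path with nodes $\{u,v,w_i\}$ is a separation tree for all of them.

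In each of these graphs, $w_i$ and $w_j$ are c-separated exactly by the sets containing $u$ and $v$. The only other c-separation of two vertices occurs in $\mathcal G_N$, where $u$ and $v$ have the unique c-separator $\{w_i:i\in N\}$.

### 2.3 Distributions and Margins

Write $f_A$ for the marginal density on $A$, $h(A)$ for its entropy, and $I$ for conditional mutual information. We treat two families. For each, we define a conditioning parameter $b$ and the *features* of a pair $u,v$ lying in a common node. Below, $A$ is a subset of a node.

*Gaussian case.* The distribution is nonsingular and standardized. The correlation matrix $\Sigma_C$ of every node has eigenvalues at least $1/b$. The only feature is $\phi(x)=x_ux_v$, with support $\{u,v\}$. Its coefficient in $\log f_A$ is $\theta_A(\phi)=-(\Sigma_A^{-1})_{uv}$.

*Discrete case.* The distribution is strictly positive. Each variable has between $2$ and $k$ levels, one of which is called $0$. Every cell of every node marginal has probability at least $1/b$.

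The indicators $\mathbf 1\{x_B=y_B\}$, where $B\subseteq A$ and $y_B$ has no zero coordinate, form a basis for the functions of $x_A$. The features are those indicators whose support $B$ contains $u,v$ and lies in a node. The coefficient of such a feature in $\log f_A$ is

$$\theta_A(\phi)=\sum_{B'\subseteq B}(-1)^{|B\setminus B'|}\log f_A(y_{B'},0_{A\setminus B'}).$$

In both cases, put $\theta_A(\phi)=0$ if $A$ does not contain the support of $\phi$. Let $r$ be the largest number of features of one pair supported in one node. Thus $r=1$ in the Gaussian case, and $r\le(k-1)^2k^{m-2}$ in the discrete case.

**Definition 2.** Let $0<\lambda\le1$, and let $P$ be Markovian for $\mathcal G$. We say that $P$ has *margin* $\lambda$ if $I(u;v\mid S)\ge\lambda$ in each of the following cases:

1. $u$ and $v$ are adjacent;
2. $u\to w_1-\cdots-w_j\leftarrow v$ is a complex and $w_1\in S$.

We call $P$ *strongly $\lambda$-faithful* if the inequality holds whenever $S$ does not c-separate $u$ and $v$.

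The margin condition is a chain graph analogue of restricted strong faithfulness (Uhler et al., 2013). It does not imply faithfulness. Our algorithms need only a margin, while our lower bounds hold even for strongly faithful distributions.

## 3. Structural Learning from Node Marginals

Throughout this section, $P$ is Markovian for $\mathcal G$ and $\mathcal T$ is a separation tree for $\mathcal G$. We state the criterion first and then give the algorithms.

### 3.1 Theoretical Results

For a set $W$ containing $u$ and $v$, define a vector indexed by their features:

$$\Theta_W=\sum_{C}\theta_{W\cap C}-\sum_S\theta_{W\cap S}.\tag{1}$$

The sums run over the nodes and the separators of $\mathcal T$, with multiplicity. If $f_W$ factorizes along the tree, then $\Theta_W$ is the interaction of $u$ and $v$ in $f_W$. For a general $W$ it is not, and $\Theta_W=0$ need not indicate independence. We therefore need a local certificate of factorization.

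**Definition 3.** A *schedule* for $W\subseteq V$ consists of a total order $\prec$ on $V\setminus W$ and, for each $x\notin W$, a node $\mathrm{home}(x)$ containing $x$. For $A\subseteq V$, put

$$A_{\prec x}=(A\cap W)\cup\{y\in A\setminus W:y\prec x\}.$$

Let $x\notin W$, and let $C\ne\mathrm{home}(x)$ be a node containing $x$. Let $S$ be the first separator on the way from $C$ to $\mathrm{home}(x)$. The *local term* of $x$ at $C$ is

$$I\big(x;(C\setminus S)_{\prec x}\mid S_{\prec x}\big).\tag{2}$$

The *cost* of the schedule is the sum of its local terms.

**Theorem 4.** *Let $u$ and $v$ lie in a common node.*

1. *If they are nonadjacent, then $W=\mathrm{An}(\{u,v\})$ has a schedule of cost zero, and $\Theta_W=0$.*
2. *If $u,v\in W$ and $\|\Theta_W\|_1\le1/4$, then every schedule for $W$ satisfies*
$$I\big(u;v\mid W\setminus\{u,v\}\big)\le\mathrm{cost}+3\|\Theta_W\|_1 .$$

The left side may involve all $p$ variables, but every term in (1) and (2) involves only one node. The following immediate consequence replaces the nonlocal third condition in Theorem 3 of Ma et al. (2008).

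**Corollary 5.** *Suppose that $P$ is faithful. Two vertices in a common node are nonadjacent if and only if some set $W$ containing both has $\Theta_W=0$ and a schedule of cost zero.*

**Example 1. (Continued)** Let $(X_u,X_v)$ be Gaussian with precision matrix $\begin{pmatrix}1&-t\\-t&1\end{pmatrix}$, where $0<t<1$. Let $X_{w_i}=X_u+X_v+e_i$, with independent $e_i\sim N(0,1/a_i)$. Each $w_i$ lies in one node only, so there are no local terms. Up to a positive factor from standardization,

$$\Theta_W=t-\sum_{w_i\in W}a_i .$$

Here Corollary 5 is precisely the subset sum problem.

### 3.2 Separator Search with a Separation Tree

Given $\lambda$, set

$$\eta=\frac{\lambda}{8Hm+16\ell^2r}.$$

The input consists of estimates $\hat h(A)$ and $\hat\theta_A(\phi)$ for all subsets $A$ of nodes. We call them *accurate* if they are integer multiples of $\eta$ within $\eta$ of the true values. Coefficients that are zero by convention are estimated by zero. Each local term is estimated from its four entropies.

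Algorithm 1 looks for a suitable set $W$ containing $u$, $v$ and a prescribed vertex $w$. The choice $w=u$ prescribes nothing further. A *state* at a node $C$ consists of:

- a set $W_C\subseteq C$ containing $C\cap\{u,v,w\}$;
- a total order on $C\setminus W_C$;
- for each $x\in C\setminus W_C$, a pointer to $C$ itself or to a neighboring node containing $x$.

A state is *admissible* if, whenever $x$ points across a separator $S$, the estimate of (2) is at most $4\eta$.

States at neighboring nodes with separator $S$ are *compatible* if they select the same subset of $S$ and order the rest of $S$ alike, and if for each unselected $x\in S$ exactly one of the two nodes points to the other.

Let $\Phi_C$ be the set of features of $u,v$ supported in $C$.

> **Algorithm 1: Search$(u,v,w)$.**
>
> 1. Root $\mathcal T$ at a leaf. Let $S_C$ be the separator between $C$ and its parent, with $S_C=\emptyset$ at the root.
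> 2. Visit the nodes, children first, and build a table at each node $C$. Consider every admissible state $\sigma$ at $C$, and every choice of one entry $(\sigma_j,\mathbf s_j)$ from the table of each child $C_j$. Require that each $\sigma_j$ is compatible with $\sigma$, and that $|\mathbf s_j(\phi)|\le2\ell\eta$ for $\phi\in\Phi_{C_j}\setminus\Phi_C$. For each such choice store $(\sigma,\mathbf s)$, where
> $$\mathbf s(\phi)=\hat\theta_{W_C}(\phi)-\hat\theta_{W_C\cap S_C}(\phi)+\sum_j\mathbf s_j(\phi),\qquad\phi\in\Phi_C.$$
> Missing coordinates count as zero, and duplicate entries are dropped.
> 3. Accept if the root table has an entry whose coordinates all have absolute value at most $2\ell\eta$. Otherwise reject.

**Proposition 6.** *Suppose that the estimates are accurate and that $u,v$ share a node.*

1. *If $u,v$ are nonadjacent and $w\in\mathrm{An}(\{u,v\})$, then Search$(u,v,w)$ accepts.*
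2. *If it accepts, then $I(u;v\mid W\setminus\{u,v\})<\lambda$ for some $W\supseteq\{u,v,w\}$.*

### 3.3 Skeleton and Complex Recovery

The same search supplies both edges and orientations. As in Ma et al. (2008), we orient a superset of the complex arrows and then discard the extra orientations.

> **Algorithm 2: Pattern Recovery.**
>
> 1. Join $u$ and $v$ if they share a node and Search$(u,v,u)$ rejects.
> 2. For each ordered nonadjacent pair $u,v$ sharing a node, and each $w$ adjacent to $u$, orient $u\to w$ if Search$(u,v,w)$ rejects. Call the resulting graph $\mathcal G^\circ$.
> 3. Treat each arrow $u\to w$ of $\mathcal G^\circ$ separately, as follows.
>    - Assign the path $\rho_w=(u,w)$ to $w$.
>    - While possible, choose a line $y-z$ of $\mathcal G^\circ$ such that $y$ has a path, $z$ has none, and $(\rho_y,z)$ is an induced path. Assign $\rho_z=(\rho_y,z)$.
>    - Mark $u\to w$ if $(\rho_y,v)$ is an induced path for some arrow $y\leftarrow v$ of $\mathcal G^\circ$.
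> 4. Turn all unmarked arrows into lines.

**Theorem 7.** *If $P$ has margin $\lambda$ and the estimates are accurate, Algorithm 2 returns the pattern of $\mathcal G$.*

**Remarks on Algorithm 2**

1. Recovering the skeleton uses only the first condition of Definition 2.
2. No lower bound is assumed on the nonzero local terms. Weak dependence may be mistaken for independence, and Theorem 4 bounds the effect.

### 3.4 Sample Versions of Algorithms 1 and 2

With data, we substitute sample correlations or cell frequencies into $h$ and $\theta$, and round to multiples of $\eta$.

**Proposition 8.** *With $O\big(m^4b^4\eta^{-2}\log(pb/\alpha)\big)$ independent observations, the estimates are accurate with probability at least $1-\alpha$.*

If $P$ is strongly $\lambda$-faithful, one may take $\eta=\lambda/(16\ell^2r)$ instead. Each local term is then either zero or at least $\lambda>8\eta$, so the schedules accepted in the proof of Proposition 6 have cost zero. The sample size becomes $\mathrm{poly}(m,b,\ell,1/\lambda)\log(p/\alpha)$.

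## 4. Computational Complexity Analysis

### 4.1 Running Time

**Theorem 9.** *Algorithm 2 runs in time $2^{O(m\log m)}(pb/\lambda)^{O(r)}$. The exponent is $O(1)$ for Gaussian variables and $O(2^m)$ for binary variables.*

**Proof.** A node has at most $2^m\cdot m!\cdot4^m$ states. In the Gaussian case, $|\theta_A(\phi)|\le b$. In the discrete case a node has at most $b$ cells, so $r\le b$ and $|\theta_A(\phi)|\le2^{|A|}\log b\le b^2$.

Every stored coordinate is therefore a multiple of $\eta$ of absolute value at most $2\ell(b^2+1)$. It takes $(pb/\lambda)^{O(1)}$ values, and an entry has at most $r$ coordinates. Each node combines at most two tables. Algorithm 2 makes $O(p^3)$ searches, and its remaining steps are polynomial in $p$. ∎

### 4.2 Lower Bounds

We first show that faithfulness alone does not suffice for a polynomial bound, even with exact knowledge of the distribution.

**Theorem 10.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial time algorithm finds the skeleton from the exact rational covariance matrix of a faithful Gaussian distribution and a separation tree. This holds even for $m=3$ and $b=3$.*

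Such an input is strongly $\lambda$-faithful with $\log(1/\lambda)$ polynomial in its length, because its squared partial correlations are rationals of polynomial length. Under the same assumption, therefore, $1/\lambda$ cannot be replaced by $\log(1/\lambda)$ in Theorem 9.

The *randomized exponential time hypothesis* asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{c_0\nu})$.

**Theorem 11.** *Under this hypothesis, there are constants $c>0$ and $m_0$ with the following property. For each fixed $m\ge m_0$, no algorithm running in time $O(p^{c2^m})$ finds the skeleton with probability at least $2/3$ for all strongly $p^{-57}$-faithful binary distributions with $b=2^{m+1}$. This holds even if the algorithm is given a separation tree with nodes of size $m$, the node marginals to any requested precision, and independent samples.*

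On these inputs Theorem 9 gives time $p^{O(2^m)}$. The optimal exponent is thus $\Theta(2^m)$.

### 4.3 Comparison with Test-Based Algorithms

For DAGs, $O(Hm^22^m)$ local tests suffice (Xie et al., 2006). In passing to binary chain graphs, the factor $2^m$ moves into the exponent of $p$. For Gaussian chain graphs it does not.

Using numerical values is essential, as the usual adversary argument shows (compare Zhang et al., 2024). Add a common parent $z$ of all vertices to the graphs of Example 1. Lemma 14 below gives each resulting graph a strongly $p^{-57}$-faithful binary distribution, so Algorithm 2 learns this family in polynomial time.

A test, however, distinguishes $\mathcal G_N$ from $\mathcal G_+$ only if its conditioning set is $\{z\}\cup\{w_i:i\in N\}$. A deterministic learner that sees only yes/no outcomes therefore needs $2^{p-3}$ tests to confirm $\mathcal G_+$.

## 5. Discussion

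The nonlocal stage of decomposition-based learning can be replaced by passing sums along the separation tree. Its difficulty is governed by the number of interaction parameters that must cancel at once. That number is one for Gaussian variables and up to $2^{m-2}$ for binary variables.

These are worst-case results. The polynomials have not been optimized, the algorithms have not been implemented, and the separation tree is taken as given. Large degrees also force small margins: in the discrete case, the chain rule bounds every degree of $\mathcal G$ by $(\log k)/\lambda$. This is why polynomial dependence on $1/\lambda$ matters.

We leave open whether the factor $2^{O(m\log m)}$ can be reduced to $2^{O(m)}$.

## Appendix A. Proofs of Theoretical Results

For $W\subseteq V$, put

$$\tilde f_W=\frac{\prod_Cf_{W\cap C}}{\prod_Sf_{W\cap S}}.$$

Rooting the tree at any node $C$ writes this as $f_{W\cap C}$ times a sequence of conditional densities. Hence $\tilde f_W$ is a density with the same node marginals as $f_W$. Its Kullback–Leibler divergence is

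$$D(W):=\mathrm{KL}(f_W\,\|\,\tilde f_W)=\sum_Ch(W\cap C)-\sum_Sh(W\cap S)-h(W).$$

**Lemma 12.** *Every schedule for $W$ has cost at least $D(W)$.*

**Proof.** The independences in Definition 1 give $D(V)=0$. Let $x\notin W$ and $U=V_{\prec x}$. Then

$$D(U)-D(U\cup\{x\})=h(x\mid U)-\sum_{C\ni x}h(x\mid C_{\prec x})+\sum_{S\ni x}h(x\mid S_{\prec x}).$$

Pair each node $C\ni x$ other than $\mathrm{home}(x)$ with its separator toward $\mathrm{home}(x)$. This uses every separator containing $x$ once, and each pair contributes the local term (2). What remains is

$$h(x\mid U)-h\big(x\mid U\cap\mathrm{home}(x)\big)\le0.$$

Summing over $x\notin W$, the left sides telescope to $D(W)-D(V)$. ∎

**Lemma 13.** *Every ancestral set $W$ has a schedule of cost zero.*

**Proof.** The set $W$ is a union of chain components. Order the components so that those in $W$ come first and all arrows point forward.

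For each component $\tau$ outside $W$, choose a node $R_\tau\supseteq\mathrm{pa}(\tau)$. This is possible because $\mathrm{pa}(\tau)$ is complete in $\mathcal G^m$. For $x\in\tau$, let $\mathrm{home}(x)$ be the node containing $x$ that is nearest to $R_\tau$. Order the vertices within $\tau$ by increasing distance of their homes from $R_\tau$, breaking ties arbitrarily.

Consider the local term of $x\in\tau$ at $C$, and root the tree at $R_\tau$. Its separator $S$ joins $C$ to its parent. Let $V_1$ be the side containing $C$, so that $\mathrm{pa}(\tau)\subseteq V_2$. Let $U$ be the union of the components before $\tau$.

Any vertex of $\tau\cap(C\setminus S)$ has home $C$, and so comes after $x$. Therefore

$$Y:=(C\setminus S)_{\prec x}\subseteq U\cap(V_1\setminus S).$$

The set $U\cup\tau$ is ancestral. Its moral graph is a subgraph of $\mathcal G^m$ in which the only outside neighbors of $\tau$ are the vertices of $\mathrm{pa}(\tau)$. A path from $Y$ to $\tau$ in this graph thus has an initial part inside $U$ that leads from $V_1\setminus S$ to $V_2$. That part meets $S\cap U$.

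It follows that $Y\perp\!\!\!\perp\tau\mid S\cap U$. Since $S_{\prec x}=(S\cap U)\cup(S\cap\tau)_{\prec x}$, decomposition and weak union give $Y\perp\!\!\!\perp x\mid S_{\prec x}$. ∎

### Proof of Theorem 4

For a function $F$, define

$$\Delta F=F-F|_{x_u=0}-F|_{x_v=0}+F|_{x_u=x_v=0}.$$

In the expansion of $\log f_A$, this operator keeps the terms involving both $u$ and $v$ and removes all others. Hence

$$\Psi:=\Delta\log\tilde f_W=\sum_\phi\Theta_W(\phi)\,\phi .$$

For part 1, let $W=\mathrm{An}(\{u,v\})$. No component inside $W$ has both $u$ and $v$ as parents, since that would create a directed cycle. So $u$ and $v$ are nonadjacent in the moral graph on $W$, and $u\perp\!\!\!\perp v\mid W\setminus\{u,v\}$. Thus $\Delta\log f_W=0$. Lemmas 12 and 13 give a schedule of cost zero and $\tilde f_W=f_W$. The features are linearly independent, so $\Theta_W=0$.

For part 2, put $Z=\mathbb E_{\tilde f_W}e^{-\Psi}$. We claim that

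$$\mathbb E_{f_W}\Psi+\log Z\le3\|\Theta_W\|_1.\tag{3}$$

In the discrete case this follows from $|\Psi|\le\|\Theta_W\|_1$. In the Gaussian case $\Psi=\Theta_Wx_ux_v$, and $X_u,X_v$ are standard normal under both densities. Thus $\mathbb E_{f_W}\Psi\le|\Theta_W|$. Using $|x_ux_v|\le(x_u^2+x_v^2)/2$, the Cauchy–Schwarz inequality and $|\Theta_W|\le1/4$, we get

$$Z\le(1-2|\Theta_W|)^{-1/2}\le e^{2|\Theta_W|}.$$

This proves (3).

Now let $g=\tilde f_We^{-\Psi}/Z$. Its logarithm is the sum of a function free of $x_u$ and a function free of $x_v$. So $u$ and $v$ are conditionally independent under $g$, given the other variables of $W$. Conditional mutual information is the least divergence from $f_W$ to a density with this property. Therefore

$$I(u;v\mid W\setminus\{u,v\})\le\mathrm{KL}(f_W\,\|\,g)=D(W)+\mathbb E_{f_W}\Psi+\log Z.$$

Lemma 12 and (3) complete the proof. ∎

### Proof of Theorem 10

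We use the isolation lemma of Mulmuley et al. (1987): if $n$ elements receive independent uniform weights in $\{1,\dots,2n\}$, then any fixed nonempty family of subsets has a unique lightest member with probability at least $1/2$.

Take a subset sum instance with positive integers $A_1,\dots,A_n$ and target $T>0$. Put $K=10(T+\sum_iA_i)$, and use the distribution of Example 1 with $a_i=A_i/K$ and $t=T/K$. Its covariance matrix is rational.

The vector $(X_u,X_v,\sqrt{a_i}X_{w_i})$ has variances below $3/2$, and its precision matrix has absolute row sums below $2$. Hence we may take $b=3$.

The pairwise independences are as follows.

- Given $\{w_i:i\in N\}$, the precision matrix of $(X_u,X_v)$ has off-diagonal entry $\sum_{i\in N}a_i-t$. It vanishes exactly when $N$ is a solution.
- We have $\mathrm{Cov}(X_{w_i},X_{w_j}\mid X_S)=\mathrm{Var}(X_u+X_v\mid X_S)$. It vanishes exactly when $u,v\in S$.
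- If $v\in S$, then $\mathrm{Cov}(X_u,X_{w_i}\mid X_S)=\mathrm{Var}(X_u\mid X_S)$. Otherwise it equals $\frac12\mathrm{Var}(X_u+X_v\mid X_S)$, by symmetry. Both values are positive, and the same holds with $u$ and $v$ exchanged.

So the distribution is faithful to $\mathcal G_+$ if there is no solution, and to $\mathcal G_N$ if $N$ is the only solution.

For an arbitrary instance, draw isolating weights $\omega_i$ and put $Q=2n^2+1$. For each $0\le\omega<Q$, form the instance with numbers $QA_i+\omega_i$ and target $QT+\omega$. Its solutions are the original solutions of weight $\omega$.

Run the supposed learner on each resulting distribution, stopping it at its time bound. Answer yes if some run returns a skeleton without the edge $uv$. An unsolvable instance is always rejected, and a solvable one is accepted with probability at least $1/2$. Since subset sum is NP-complete, $\mathrm{NP}=\mathrm{RP}$. ∎

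### A Binary Construction

Let $\mathcal G_N^q$ and $\mathcal G_+^q$ be the graphs of Example 1 with new vertices $z_1,\dots,z_q$. These are joined to each other by lines, and each sends an arrow to every old vertex. The c-separations of two vertices are the old ones, with all the $z_j$ added to the conditioning set. The nodes $\{u,v,w_i,z_1,\dots,z_q\}$ form a separation tree.

**Lemma 14.** *Fix $q\ge1$, and let $p=n+q+2$ be sufficiently large. Let $a_1,\dots,a_n,t$ be functions from $\{0,1\}^q$ to $\{0,\dots,p^2\}$, and let $0\le\kappa\le n$ be an integer. Call $M\subseteq\{1,\dots,n\}$ a solution if $|M|=\kappa$ and $\sum_{i\in M}a_i=t$.*

*There is a binary distribution, within a factor $2$ of uniform, with the following properties. If there is no solution, it is strongly $p^{-57}$-faithful to $\mathcal G_+^q$. If $M$ is the only solution, it is strongly $p^{-57}$-faithful to $\mathcal G^q_{M^c}$.*

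*Its node marginals can be computed, and it can be sampled, to error $2^{-j}$ in time polynomial in $p$ and $j$. The degree of this polynomial does not depend on $q$.*

Any prescribed $M$ is the only solution for $a_i=\mathbf 1\{i\notin M\}$, $t=0$ and $\kappa=|M|$. There is no solution for $a_i=0$ and $t=1$. These choices give the family used in Section 4.3.

**Proof.** *Construction.* Let $\epsilon=p^{-7}$ and $\delta=\epsilon^4$. Define couplings $J_{uv}=J_{w_iw_j}=0$ and $J_{uz_j}=\epsilon/(2q)$. All other pairs have coupling $\epsilon$.

Write $z$ for the values of $z_1,\dots,z_q$, and $|z|$ for their sum. With $\psi(s)=\log(1+e^s)$, put

$$\chi(z,J)=\int_0^\epsilon\!\!\int_0^J\psi''(\epsilon|z|+s+s')\,ds'\,ds.$$

Since $\psi''(s)=1/4+O(s^2)$, we have $\chi(z,\epsilon)=\epsilon^2/4+O(p^2\epsilon^4)$. Also $\partial\chi/\partial J\ge\epsilon/5$ for $\epsilon\le J\le2\epsilon$. We can therefore choose $0\le\gamma_i(z)\le5p^2\epsilon^3\le\epsilon^2$ such that

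$$\chi(z,\epsilon+\gamma_i(z))=\chi(z,\epsilon)+\delta a_i(z).$$

Set

$$\beta(z)=-\kappa\chi(z,\epsilon)-\delta t(z)=-\kappa\epsilon^2/4+O(p^3\epsilon^4).$$

Take the density proportional to $e^{F_0+F_1}$, where

$$F_0=\sum_{\{y,y'\}}J_{yy'}x_yx_{y'},\qquad F_1=\beta(z)x_ux_v+\sum_i\gamma_i(z)x_vx_{w_i}.$$

We have $|F_0|\le p^2\epsilon$ and $|F_1|\le2p\epsilon^2$, so the density is within a factor $2$ of uniform.

The $\gamma_i(z)$ can be found by bisection, and the $w_i$ are independent given the other $q+2$ variables. This gives the computational claims.

*Log odds ratios.* Fix two vertices $y,y'$, a conditioning set $S$ and a value $x_S$. Let $R$ be the set of remaining vertices. In what follows, expectations and variances are taken over uniform $x_R$, and $\Delta$ refers to the pair $y,y'$. Their conditional log odds ratio is

$$\Lambda=\Delta\log\mathbb E\,e^{F_0+F_1}.$$

Taylor expansion gives

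$$\log\mathbb E\,e^{F_0+F_1}=\mathbb E(F_0+F_1)+\tfrac12\mathrm{Var}\,F_0+O(p^6\epsilon^3),$$

with an absolute implied constant. Note that $p^6\epsilon^3=\epsilon^2/p$.

If $J_{yy'}=0$, then $\frac12\Delta\mathrm{Var}\,F_0$ is the covariance of the linear forms multiplying $x_y$ and $x_{y'}$ in $F_0$. In that case,

$$\Lambda=\mathbb E\,\Delta F_1+\tfrac14\sum_{s\in R}J_{ys}J_{y's}+O(\epsilon^2/p).\tag{4}$$

Put $M=\{i:w_i\in R\}$. There are four cases.

1. *The coupling $J_{yy'}$ is positive.* Then $\Lambda=J_{yy'}+O(p^4\epsilon^2)\ge\epsilon/(4q)$.

2. *The pair is $w_i,w_j$.* If $S$ contains $u,v,z_1,\dots,z_q$, the two are conditionally independent. Otherwise (4) gives $\Lambda\ge\epsilon^2/8$, since $\Delta F_1=0$.

3. *The pair is $u,v$, and $R$ contains $j\ge1$ of the vertices $z_1,\dots,z_q$.* By (4),
$$\Lambda=\frac{\epsilon^2}{4}\Big(|M|-\kappa+\frac{j}{2q}\Big)+O(\epsilon^2/p).$$
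The number $j/(2q)$ is at distance at least $1/(2q)$ from every integer. Hence $|\Lambda|\ge\epsilon^2/(16q)$.

4. *The pair is $u,v$, and $z_1,\dots,z_q\in S$.* Summing out $w_i$ adds exactly $\chi(z,\epsilon+\gamma_i(z))$ to the log odds ratio. Thus
$$\Lambda=(|M|-\kappa)\chi(z,\epsilon)+\delta\Big(\sum_{i\in M}a_i(z)-t(z)\Big).$$
If $|M|\ne\kappa$, then $|\Lambda|\ge\epsilon^2/5-p^3\delta\ge\delta$. If $M$ is a solution, then $\Lambda$ vanishes identically. In the remaining case, $|\Lambda|\ge\delta$ for at least one value of $z$.

When there is at most one solution, the pairwise independences are therefore exactly those of the stated graph.

*The margin.* Every dependence above has $|\Lambda|\ge\delta$ on a set of values $x_S$ of probability at least $2^{-q-1}$. Each conditional $2\times2$ table $(\pi_{ij})$ has entries at least $1/16$. Hence

$$|\pi_{11}\pi_{00}-\pi_{10}\pi_{01}|\ge|\Lambda|/256.$$

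By Pinsker's inequality, the mutual information of the table is at least $8(\Lambda/256)^2$. Since $\delta^2=p^{-56}$, we obtain $I(y;y'\mid S)\ge p^{-57}$ for large $p$. ∎

### Proof of Theorem 11

By the sparsification lemma (Impagliazzo et al., 2001), the hypothesis implies the following. For some $c_1>0$, 3-SAT has no bounded-error algorithm of time $O(2^{c_1L})$, where $L$ is the number of variables plus the number of clauses.

Write a formula as $L$ equations in $2L$ binary unknowns. Each variable gives an equation $y+\bar y=1$. Each clause gives the equation saying that its literals and two new slack unknowns sum to $3$. Every left side is at most $5$.

Give the unknowns isolating weights in $\{1,\dots,4L\}$. We will try every total weight $0\le\omega\le8L^2$.

Fix $m\ge5$, and put $q=m-3$ and $\kappa=2^{q-2}$. Split the unknowns into $\kappa$ nearly equal blocks, and the equations into $\kappa$ nearly equal groups. Create one vector $a_i$ for each assignment to a single block. The number $n$ of vectors satisfies

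$$2^{2L/\kappa}\le n\le2\kappa\,2^{2L/\kappa}.$$

Of the $2^q=4\kappa$ coordinates, we use $2\kappa+1$ and set the others to zero:

- One coordinate per block indicates whether the assignment belongs to that block. Its target is $1$.
- One coordinate per group lists, as digits in base $6$, the contributions of the assignment to the equations in that group. Its target lists their right sides.
- One coordinate holds the weight of the assignment. Its target is $\omega$.

All entries are at most $\max(6^{\lceil L/\kappa\rceil},8L^2)$, which is at most $n^2$ for large $L$.

A solution in the sense of Lemma 14 chooses one assignment from each block. No carries then occur, so solutions correspond bijectively to solutions of the equations with weight $\omega$. If the formula is unsatisfiable, no $\omega$ gives a solution. If it is satisfiable, then with probability at least $1/2$ some $\omega$ gives exactly one.

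For each $\omega$, run the supposed learner on the distribution of Lemma 14, stopping it at its time bound. Use a majority of $O(\log L)$ runs to decide whether $uv$ is an edge. Answer "satisfiable" if the edge is declared absent for some $\omega$. Repeating with three independent choices of weights decides satisfiability with bounded error.

For fixed $m$, we have $p=O(2^{2L/\kappa})=O(2^{64L/2^m})$. Simulating the learner's input has polynomial overhead. For an absolute constant $K$, the total time is therefore at most

$$\mathrm{poly}(L)\,p^{K(c2^m+1)}\le\mathrm{poly}(L)\,2^{64K(c+2^{-m})L}.$$

Choosing $c$ and $m_0$ with $64K(c+2^{-m_0})<c_1$ gives a contradiction. ∎

## Appendix B. Proofs for Correctness of the Algorithms

### Correctness of Algorithm 1 (Proposition 6)

A schedule for $W\supseteq\{u,v,w\}$ gives compatible states: restrict $W$ and $\prec$ to each node, and point each $x$ toward its home.

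Conversely, suppose that compatible states are given at all nodes. We recover a schedule in three steps.

- *The set.* The nodes containing a vertex are connected, so $W=\bigcup_CW_C$ satisfies $W\cap C=W_C$.
- *The order.* Add the nodes one at a time, parents first. A new node meets the earlier ones only in its separator, where the orders agree. Two total orders that agree on the intersection of their domains have a common extension. We thus obtain a total order on $V\setminus W$.
- *The homes.* For $x\notin W$, the subtree containing $x$ has one more node than it has edges, and each edge carries exactly one pointer for $x$. So exactly one node points to itself. Following pointers never retraces an edge, and hence always leads to that node. Take it as $\mathrm{home}(x)$.

Let $\hat\Theta_W$ be (1) computed from the estimates. The nodes containing the support of a feature $\phi$ form a subtree. Step 2 accumulates $\hat\Theta_W(\phi)$ along this subtree, and the total is checked on leaving it or at the root.

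Consequently, the algorithm accepts exactly when some $W\supseteq\{u,v,w\}$ satisfies $\|\hat\Theta_W\|_\infty\le2\ell\eta$ and has a schedule whose estimated local terms are all at most $4\eta$.

Each estimated local term has error at most $4\eta$. Each coordinate of $\hat\Theta_W$ has error at most $2\ell\eta$. Part 1 now follows from Theorem 4(1).

For part 2, an accepted schedule has at most $Hm$ local terms, each with true value at most $8\eta$. There are at most $\ell r$ features, so

$$\|\Theta_W\|_1\le4\ell^2r\eta\le1/4.$$

Theorem 4(2) gives

$$I(u;v\mid W\setminus\{u,v\})\le(8Hm+12\ell^2r)\eta<\lambda.\qquad∎$$

### Correctness of Algorithm 2 (Theorem 7)

*Step 1.* Adjacent vertices share a node, and their search rejects by Proposition 6(2) and the margin condition. For nonadjacent vertices sharing a node, the search accepts by Proposition 6(1). So this step returns the skeleton.

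*Step 2.* If Search$(u,v,w)$ rejects, then $w\notin\mathrm{An}(\{u,v\})$. The edge between $u$ and $w$ must therefore be $u\to w$ in $\mathcal G$.

Conversely, let $u\to w$ belong to a complex with other parent $v$. The parents are adjacent in $\mathcal G^m$, so they share a node. The search rejects by Proposition 6(2) and the second margin condition. Thus $\mathcal G^\circ$ contains all complex arrows of $\mathcal G$, and all its arrows belong to $\mathcal G$.

*Marked arrows are complex arrows.* Consider an induced path in $\mathcal G$ that begins with a forward arrow. If it has a backward arrow, the first one forms a complex with the last forward arrow before it.

All edges of $\rho_y$ after the first are lines of $\mathcal G^\circ$, so none is a complex arrow. Hence $\rho_y$ is descending in $\mathcal G$. If $(\rho_y,v)$ is induced and ends in $y\leftarrow v$, it therefore ends with a complex. The first arrow of that complex lies on $\rho_y$ and is oriented in $\mathcal G^\circ$. It must be $u\to w$.

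*Complex arrows are marked.* Let $u\to w_1-\cdots-w_j\leftarrow v$ be a complex with $w_1=w$, and let $\tau$ be the chain component of $w$. If $y\in\tau$ has a path, then all of $\rho_y$ except $u$ lies in $\tau$, because a descending path cannot leave a component and return.

Suppose that at termination $w_i$ has a path and $w_{i+1}$ has none. Let $y$ be the first vertex of $\rho_{w_i}$ adjacent to $w_{i+1}$. The complex is induced, so $y\ne u$. Thus $y\in\tau$, and $y-w_{i+1}$ is a line of both $\mathcal G$ and $\mathcal G^\circ$. Since $\rho_y$ is an initial segment of $\rho_{w_i}$, the path $(\rho_y,w_{i+1})$ is induced. This contradicts termination.

Hence $w_j$ has a path. Let $y$ be its first vertex adjacent to $v$. Again $y\in\tau$, and the edge is $v\to y$ because $v\in\mathrm{pa}(\tau)$. So $(\rho_y,v)$ is a complex of $\mathcal G$. Its arrow $v\to y$ belongs to $\mathcal G^\circ$, and $u\to w$ is marked. ∎

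### Correctness of the Sample Versions (Proposition 8)

It suffices to obtain errors of at most $\eta/2$ before rounding.

In the discrete case, put $\zeta=\eta/(4b)$. The node marginals have at most $Hb$ cells in total. By Hoeffding's inequality, $O(b^2\zeta^{-2}\log(pb/\alpha))$ observations put every cell frequency within a factor $1\pm\zeta$ of its probability, with probability at least $1-\alpha$. The same then holds for the marginals on subsets of nodes.

Each logarithm has error at most $2\zeta$. So each coefficient has error at most $2^{m+1}\zeta\le2b\zeta=\eta/2$. Each entropy has error at most $(2+\log b)\zeta\le\eta/2$.

In the Gaussian case, put $\zeta=\eta/(4m^2b^2)$. By Bernstein's inequality for products of Gaussian variables, $O(\zeta^{-2}\log(p/\alpha))$ observations put every sample correlation within $\zeta$ of its true value, with probability at least $1-\alpha$.

Each $\Sigma_A$ is then estimated with spectral error at most $m\zeta\le1/(2b)$. Its inverse has spectral error at most $2b^2m\zeta\le\eta/2$. Finally, $\frac12\log\det\Sigma_A$, and hence $h(A)$, has error at most $bm^2\zeta\le\eta/2$. ∎
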